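# Counting the Unstable Eigenvalues of the Fast Shift-Splitting Iteration for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast shift-splitting iteration can diverge when the skew-symmetric part $S$ of the leading block dominates its positive definite symmetric part $H$. We ask how many eigenvalues can be responsible. For real saddle point problems with zero $(2,2)$ block, we prove that the iteration matrix has at most $\sum_{\sigma_k>1/4}(4+2\log 4\sigma_k)$ eigenvalues $\lambda\ne1$ with $|\lambda|\ge1$, where $\sigma_k$ are the singular values of $H^{-1/2}SH^{-1/2}$. The bound holds for every positive shift and every constraint matrix, of full rank or not. The logarithm cannot be removed. If $S$ has rank $r$ and all $\sigma_k\le\gamma$,  the largest possible count lies between $(1/d_*-o(1))\,r\log\gamma$ and $(1/\pi+o(1))\,r\log\gamma$ as $\gamma\to\infty$, where $d_*=3.166\ldots$ solves $\sum_{k\in\mathbb Z}\operatorname{sech}(kd/2)=2$. The two constants differ by less than one percent, and for $r=2$ the lower one is exact.

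**AMS subject classifications:** 65F10, 15A18, 15A42

**Key words:** Saddle point problems, fast shift-splitting, unstable eigenvalues, trace formula, quadratic eigenvalue problem.

## 1. Introduction

We are concerned with the linear system

$$\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times n}$. Throughout, $H=\frac12(A+A^T)$ is positive definite, $S=\frac12(A-A^T)$, and the rank of $B$ is arbitrary. Linearized incompressible flow is the standard source of such systems, and many others are described in [5].

The shift-splitting of Bai, Yin and Su [3] was carried over to saddle point problems in [7, 8]. Dou, Yin and Liao [11] combined it with the Hermitian and skew-Hermitian splitting [2] to obtain the fast shift-splitting (FSS) method

$$\begin{pmatrix}\alpha I+H&B^T\\-B&\alpha I\end{pmatrix}\begin{pmatrix}x^{(k+1)}\\y^{(k+1)}\end{pmatrix}=\begin{pmatrix}\alpha I-S&0\\0&\alpha I\end{pmatrix}\begin{pmatrix}x^{(k)}\\y^{(k)}\end{pmatrix}+\begin{pmatrix}f\\g\end{pmatrix},\qquad\alpha>0.\tag{1.2}$$

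A step costs one symmetric positive definite solve, but convergence is conditional. Conditions in terms of Rayleigh quotients of eigenvectors are given in [11], and singular generalized problems are treated in [10]. For $B=0$, (1.2) reduces to the single-step HSS method [14]. It is also an implicit-explicit Euler scheme, and the stability of such schemes has been studied through numerical ranges [17]. Eigenvalue inclusion regions for other shift-splitting preconditioners can be found in [16, 18].

These results locate eigenvalues, or decide whether any lie outside the unit disc. The experiments of [11] end with a convection-dominated problem on which FSS does not reach the stopping tolerance. This suggests a different question, which we have not seen raised: *when FSS diverges, how many of its modes can be unstable?* This number is the dimension of the subspace that a stabilization such as the recursive projection method [19] has to remove. Perturbation estimates of Blaschke or Lieb–Thirring type [6, 9] do not give it, since their weights vanish as an eigenvalue approaches the boundary of the region considered.

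The method converges, or semi-converges, when $S=0$, so one might expect at most $\operatorname{rank}(S)$ unstable modes. This is true when $H$, $S$ and $B^TB$ commute. We show that it is false in general, and that the correct law is logarithmic. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H^{-1/2}SH^{-1/2}$. For every $\alpha>0$ and every $B$, the number of unstable eigenvalues is at most

$$\sum_{\sigma_k>1/4}\bigl(4+2\log4\sigma_k\bigr).$$

For large $\sigma_k$ the coefficient of the logarithm can be brought arbitrarily close to $1/\pi=0.3183\ldots$, and it cannot be brought below $1/d_*=0.3158\ldots$. In particular, a skew-symmetric part of rank two can destabilize arbitrarily many modes, but its strength must grow exponentially with their number. We determine the exact exponential rate in that case.

The proofs use several known ideas: factorization of matrix polynomials [12], phases of accretive matrices [21], the complete Pick property of the kernel $1/(1-\langle z,w\rangle)$ [1], and the convexity argument for equidistant point configurations [20]. A related product of a rank and a logarithm governs the numerical rank of solutions of Lyapunov equations [4].

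Section 2 reduces the question to a matrix equation on the unstable subspace. Section 3 derives a trace formula and the upper bound. Section 4 contains the lower bound and the exact constant for rank two. Section 5 gives examples, and Section 6 concludes.

## 2. The Unstable Eigenvalues of the FSS Iteration Method

Let $\mathscr A$ be the coefficient matrix of (1.1), and let $\mathscr M$ and $\mathscr N$ be the matrices on the left and right of (1.2). Then $\mathscr A=\mathscr M-\mathscr N$, and the iteration matrix is $\Gamma=\mathscr M^{-1}\mathscr N$.

An eigenvalue $\lambda$ of $\Gamma$ is called *unstable* if $|\lambda|\ge1$ and $\lambda\ne1$. Let $N(\Gamma)$ be the number of unstable eigenvalues, counted with algebraic multiplicity. The eigenvalue $1$ is absent or semisimple [11, Lemma 3.1 and Theorem 4.1], so FSS converges or semi-converges exactly when $N(\Gamma)=0$.

Denote

$$G=\frac1\alpha B^TB,\qquad\Sigma=iS,\qquad n_+(\sigma)=\tfrac12\,\#\{k:\sigma_k>\sigma\}\quad(\sigma\ge0).$$

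The spectrum of the Hermitian matrix $H^{-1/2}\Sigma H^{-1/2}$ is symmetric about zero. Hence $\Sigma-\sigma H$ has exactly $n_+(\sigma)$ positive eigenvalues. We write $\succeq$ for the semidefinite order. The Lyapunov theorem and the Schur product theorem are used in their standard forms [13].

To an eigenvalue $\lambda\neq1$ we attach the number

$$\xi=\frac{\lambda}{\lambda-1}=\kappa-i\omega,\qquad\kappa,\omega\in\mathbb R.\tag{2.1}$$

Since $\lambda=\xi/(\xi-1)$, the conditions $|\lambda|\ge1$ and $|\lambda|>1$ become $\kappa\ge\frac12$ and $\kappa>\frac12$.

Suppose that $\Gamma X=X\Lambda$, where $1$ is not an eigenvalue of $\Lambda$, and put $T=\Lambda(\Lambda-I)^{-1}$. From $\mathscr NX=\mathscr MX\Lambda$ and $\mathscr AX=\mathscr MX(I-\Lambda)$ we get $\mathscr NX+\mathscr AXT=0$. If $U$ and $V$ are the upper and lower blocks of $X$, this reads

$$\alpha V=BUT,\qquad\alpha U+HUT+GUT^2=i\Sigma U(T-I).\tag{2.2}$$

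Conversely, a solution of (2.2) with a nonzero vector $U$ and a scalar $T=\xi\ne1$ yields the eigenvalue $\xi/(\xi-1)$ of $\Gamma$.

**Lemma 2.1.** *Every unstable eigenvalue satisfies $\frac12\le\kappa<1$ and $0<|\omega|\le\sigma_1/2$.*

*Proof.* By (2.2), the upper block $u$ of an eigenvector is nonzero. Take $u^*u=1$ and set $a=u^*Hu>0$, $b=u^*Gu\ge0$ and $l=u^*\Sigma u$. Then $|l|\le\sigma_1a$ and

$$\alpha+a\xi+b\xi^2=il(\xi-1).\tag{2.3}$$

If $\omega=0$, the left side is positive and the right side has zero real part, which is impossible. Dividing (2.3) by $\xi-1$ gives

$$\frac{\alpha+a+b}{\xi-1}+a+2b+b(\xi-1)=il.$$

The left side has positive real part if $\kappa\ge1$, so $\kappa<1$. Finally, the imaginary part of (2.3) is $\omega(a+2b\kappa)=l(1-\kappa)$. Hence $|\omega|\le\sigma_1(1-\kappa)\le\sigma_1/2$. □

Since $\Gamma$ is real, exactly half of the unstable eigenvalues have $\omega>0$.

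If $H$, $S$ and $G$ commute, the problem splits into $n$ equations (2.3). Each has at most one root with positive real part, because for $b>0$ the sum of its roots has real part $-a/b$. It has no such root when $l=0$. Thus $N(\Gamma)\le\operatorname{rank}(S)$ in the commuting case.

In general the unstable eigenvalues must be treated together. The next lemma removes the term containing $H$ from (2.2) without changing $T$.

**Lemma 2.2.** *Select $p\ge1$ unstable eigenvalues, none more often than its algebraic multiplicity, and let $\xi_j=\kappa_j-i\omega_j$ be given by (2.1). There exist $T\in\mathbb C^{p\times p}$ with eigenvalues $\xi_1,\dots,\xi_p$ and Hermitian matrices $\hat P,\hat G,\hat H,\hat\Sigma,D$ such that*

$$\hat P+\hat GT^2=i\hat\Sigma(T-I),\tag{2.4}$$

$$D\succ0,\qquad\hat H=DT+T^*D\succeq0,\qquad\hat P\succeq T^*DT,\qquad\hat G\succeq D.\tag{2.5}$$

*For every $\sigma\ge0$, the matrix $\hat\Sigma-\sigma\hat H$ has at most $n_+(\sigma)$ positive eigenvalues.*

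*Proof.* A suitably ordered Schur form gives $X$ of full column rank with $\Gamma X=X\Lambda$, where $\Lambda$ has the selected eigenvalues. With $U,V,T$ as in (2.2), put $\hat H=U^*HU$ and $\hat\Sigma=U^*\Sigma U$. The last assertion follows at once. Since all $\kappa_j>0$, the matrix

$$D=\int_0^\infty e^{-tT^*}\hat He^{-tT}\,dt$$

is positive semidefinite and satisfies $DT+T^*D=\hat H$. If $c^*Dc=0$, then $Ue^{-tT}c=0$ for all $t\ge0$, so $Uc=UTc=0$. Then $Vc=0$ by (2.2), and hence $c=0$. Thus $D\succ0$.

Now multiply the second equation of (2.2) by $U^*$ and substitute $\hat HT=T^*DT+DT^2$. This gives (2.4) with $\hat P=\alpha U^*U+T^*DT$ and $\hat G=U^*GU+D$. □

A change of basis of the invariant subspace acts on $T$ by similarity and on the five Hermitian matrices by congruence. It preserves all assertions of the lemma.

## 3. Upper Bound for a General Skew-Symmetric Part

In this section the selected eigenvalues all have $\omega_j>0$. Denote

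$$\Theta=\sum_{j=1}^p\kappa_j,\qquad K_s=\hat P+s^2\hat G\succ0\quad(s\in\mathbb R),$$

and let $\mu_1(s)\ge\dots\ge\mu_p(s)$ be the eigenvalues of $K_s^{-1}\hat\Sigma$. They are real, continuous and even in $s$, and they are $O(s^{-2})$ at infinity. Two lemmas prepare the estimate of $\Theta$.

**Lemma 3.1.** *Let $\psi_s(\mu)=\arctan((s+1)\mu)-\arctan((s-1)\mu)$. Then*

$$2\pi\Theta=\int_0^\infty\sum_{j=1}^p\psi_s\bigl(\mu_j(s)\bigr)\,ds.\tag{3.1}$$

*Proof.* By (2.4),

$$Q(\xi):=\hat P+\xi^2\hat G-i(\xi-1)\hat\Sigma=(\xi\hat G+\hat GT-i\hat\Sigma)(\xi I-T).$$

The polynomial $\det Q$ has degree $2p$ and leading coefficient $\det\hat G>0$. Its zeros are $\xi_1,\dots,\xi_p$, which lie in the lower half-plane, and $p$ further numbers $\kappa_j'+i\omega_j'$.

Replace $\hat\Sigma$ by $t\hat\Sigma$ in the definition of $Q$, with $0\le t\le1$. For real $\xi$ the Hermitian part remains $K_\xi\succ0$, so no zero crosses the real axis as $t$ varies. At $t=0$ there are $p$ zeros in each half-plane. Therefore all $\omega_j'>0$. Moreover, the sum of the $2p$ zeros is $i\operatorname{tr}(\hat G^{-1}\hat\Sigma)$, which has zero real part. Hence $\sum_j\kappa_j'=-\Theta$.

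For real $s$ we have $\det Q(s)=\det K_s\prod_j\bigl(1-i(s-1)\mu_j(s)\bigr)$. Let $\varphi(s)$ be the continuous argument of $\det Q(s)$ that tends to zero as $s\to+\infty$. Computing it from this product and from the zeros gives

$$\varphi(s)=-\sum_j\arctan\bigl((s-1)\mu_j(s)\bigr)=\sum_j\Bigl(\arctan\frac{s-\kappa_j'}{\omega_j'}-\arctan\frac{s-\kappa_j}{\omega_j}\Bigr).$$

For $\omega>0$ and real $\kappa$,

$$\int_{-L}^{L}\arctan\frac{s-\kappa}{\omega}\,ds=-\int_{L-\kappa}^{L+\kappa}\arctan\frac t\omega\,dt\longrightarrow-\pi\kappa\qquad(L\to\infty).$$

The second expression for $\varphi$ therefore shows that $\int_{-L}^L\varphi\,ds\to2\pi\Theta$. The first shows that $\varphi(s)+\varphi(-s)=\sum_j\psi_s(\mu_j(s))$. The integral in (3.1) converges absolutely, because $|\psi_s(\mu)|\le2|\mu|$. □

**Lemma 3.2.** *For $s>0$ we have $\operatorname{tr}(K_s^{-1}\hat H)\le8\Theta/(1+4s^2)$.*

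*Proof.* From $\hat H=DT+T^*D$ and $|\xi_j|\ge\frac12$ we obtain

$$\operatorname{tr}(D^{-1}\hat H)=2\Theta,\qquad\operatorname{tr}\bigl((T^*DT)^{-1}\hat H\bigr)=2\operatorname{Re}\operatorname{tr}T^{-1}=2\sum_j\frac{\kappa_j}{|\xi_j|^2}\le8\Theta.$$

By (2.5) and the convexity of matrix inversion, for $0<t<1$,

$$K_s^{-1}\preceq(T^*DT+s^2D)^{-1}\preceq t^2(T^*DT)^{-1}+(1-t)^2s^{-2}D^{-1}.$$

Take the trace against $\hat H\succeq0$ and choose $t=1/(1+4s^2)$. □

**Theorem 3.1.** *Let $H$ be positive definite, let $B$ be arbitrary, and let $\alpha>0$. For every $0<\delta\le\frac12$,*

$$N(\Gamma)\le\frac{2}{2\pi-4\delta-9\delta^2}\sum_{\sigma_k>\delta^2}\Bigl(4+\frac1{1-\delta}\log\frac{\sigma_k}{\delta^2}\Bigr).\tag{3.2}$$

*In particular,*

$$N(\Gamma)\le\sum_{\sigma_k>1/4}\bigl(4+2\log4\sigma_k\bigr).\tag{3.3}$$

*Proof.* Assume $N(\Gamma)>0$ and select all unstable eigenvalues with $\omega>0$. Then $N(\Gamma)=2p\le4\Theta$.

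For $\mu\le0$ we have $\psi_s(\mu)\le0$. For $\mu>0$ we have $\psi_s(\mu)\le\min\{2\mu,\Psi(s)\}$, where

$$\Psi(s)=\pi\quad(0<s\le1),\qquad\Psi(s)=\arcsin\frac1s\quad(s>1).$$

Indeed, for $s>1$ the angle $\psi_s(\mu)$ is acute, and its tangent is $2\mu/(1+(s^2-1)\mu^2)\le(s^2-1)^{-1/2}$.

Fix $s>0$ and $\sigma>0$, and let $h_1\ge\dots\ge h_p\ge0$ be the eigenvalues of $K_s^{-1}\hat H$. Since $\hat\Sigma-\sigma\hat H$ has at most $n_+(\sigma)$ positive eigenvalues, Weyl's inequality gives $\mu_{j+n_+(\sigma)}(s)\le\sigma h_j$ whenever $j+n_+(\sigma)\le p$. Bound the first $n_+(\sigma)$ terms of the sum in (3.1) by $\Psi(s)$ and the others by $2\sigma h_j$. By Lemma 3.2,

$$\sum_j\psi_s\bigl(\mu_j(s)\bigr)\le n_+(\sigma)\Psi(s)+\frac{16\,\sigma\,\Theta}{1+4s^2}.\tag{3.4}$$

Now take $\sigma=\sigma(s)=\delta^2\max\{1,s\}^{1-\delta}$ and integrate over $s>0$. The last term of (3.4) contributes at most

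$$\delta^2\Theta\Bigl(8\arctan2+4\int_1^\infty s^{-1-\delta}ds\Bigr)\le(9\delta^2+4\delta)\Theta.$$

For the first term, the set $\{s>0:\sigma(s)<\sigma_k\}$ is empty if $\sigma_k\le\delta^2$. Otherwise it is $(0,L_k)$, with $L_k=(\sigma_k/\delta^2)^{1/(1-\delta)}>1$. Furthermore,

$$\int_0^{L_k}\Psi\,ds=\pi+\Bigl[s\arcsin\frac1s+\operatorname{arccosh}s\Bigr]_1^{L_k}\le\pi+\log2L_k<4+\log L_k.$$

Inserting these estimates into (3.1), we find

$$(2\pi-4\delta-9\delta^2)\,\Theta\le\frac12\sum_{\sigma_k>\delta^2}(4+\log L_k).$$

This proves (3.2). For $\delta=\frac12$ the prefactor in (3.2) is less than one, and (3.3) follows. □

We record two consequences of Theorem 3.1.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following statements hold.*

*(1) If $\operatorname{rank}(S)\le r$ and $\sigma_1\le\gamma$, then $N(\Gamma)\le r\bigl(\frac1\pi\log\gamma+O(\log\log\gamma)\bigr)$ as $\gamma\to\infty$, with an absolute implied constant.*

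*(2) If $\sigma_k^2\le M/k$ for all $k$, then $N(\Gamma)\le80M$.*

*Proof.* For (1), take $\delta=1/\log\gamma$ in (3.2). For (2), put $L=16M$. Then (3.3) gives

$$N(\Gamma)\le\sum_{1\le k<L}\Bigl(4+\log\frac Lk\Bigr)\le4L+\int_0^L\log\frac Lt\,dt=5L.\qquad\square$$

The same bounds hold if the two blocks $\alpha I$ of the shift in (1.2) are replaced by arbitrary symmetric positive definite matrices. A block diagonal congruence reduces that method to (1.2) with $\alpha=1$ and leaves the $\sigma_k$ unchanged.

## 4. Sharpness Analysis

Define

$$\vartheta(d)=\frac12\sum_{k\in\mathbb Z}\operatorname{sech}\frac{kd}2=\frac\pi d\sum_{k\in\mathbb Z}\operatorname{sech}\frac{2\pi^2k}d,\qquad d>0,$$

where the second form follows from Poisson summation. The function $\vartheta$ decreases strictly from $\infty$ to $\frac12$. Let $d_*$ be the solution of $\vartheta(d)=1$. The second form shows that $d_*>\pi$, and numerically $d_*=3.166\ldots$.

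Both parts of this section depend on the positive semidefinite Cauchy matrix $C$ with entries

$$C_{jk}=\frac{\sqrt{\omega_j\omega_k}}{\omega_j+\omega_k}=\frac12\operatorname{sech}\frac{\log\omega_j-\log\omega_k}2.\tag{4.1}$$

### 4.1. Problems with many unstable eigenvalues

Write $\log_+t=\max\{\log t,0\}$.

**Theorem 4.1.** *For each $d>d_*$ there is a constant $c_d>0$ with the following property. Given $\alpha>0$ and $\gamma_1,\dots,\gamma_q>0$, there exist a real matrix $A$ with positive definite symmetric part and a real nonsingular matrix $B$ such that the nonzero $\sigma_k$ are $\gamma_1,\gamma_1,\dots,\gamma_q,\gamma_q$, and $\Gamma$ has at least*

$$2\sum_{j=1}^q\Bigl\lfloor\frac1d\log_+\frac{\gamma_j}{c_d}\Bigr\rfloor$$

*eigenvalues of modulus greater than one.*

*Proof.* Since $\vartheta(d)<1$, we can choose $\kappa\in(\frac12,1)$ and $\varepsilon_0>0$ with

$$\frac1{2\kappa}-\vartheta(d)\ge3\varepsilon_0.$$

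Put $c_d=4/\varepsilon_0^2$. By taking direct sums, it suffices to treat $q=1$. Write $\gamma=\gamma_1$ and $p=\lfloor d^{-1}\log_+(\gamma/c_d)\rfloor$. If $p=0$, take $A=\begin{pmatrix}1&\gamma\\-\gamma&1\end{pmatrix}$ and $B=I$.

For $p\ge1$, set

$$\omega_j=\frac4{\varepsilon_0}e^{(j-1)d},\qquad\xi_j=\kappa-i\omega_j,\qquad T=\operatorname{diag}(\xi_1,\dots,\xi_p),\qquad\varepsilon=\frac1{2\kappa\gamma}\sum_{j=1}^p\omega_j.$$

As $\sum_j\omega_j\le\omega_1e^{pd}$ and $\gamma\ge c_de^{pd}$, we have $0<\varepsilon\le\varepsilon_0$. With $C$ from (4.1), define the Hermitian matrices

$$\Sigma_0=\bigl[\sqrt{\omega_j\omega_k}\bigr],\qquad H_0=2\kappa\varepsilon I,\qquad G_0=\Bigl[\frac{2C_{jk}}{\bar\xi_j+\xi_k}\Bigr]-C-\varepsilon I,$$

$$P_0=T^*(G_0+2C)T-T^*C-CT.$$

We first verify that

$$P_0+H_0T+G_0T^2=i\Sigma_0(T-I).\tag{4.2}$$

Fix $j,k$ and write $z=\bar\xi_j$ and $w=\xi_k$. By definition, $(H_0)_{jk}+(z+w)(G_0)_{jk}=(2-z-w)C_{jk}$. Hence the $(j,k)$ entry on the left of (4.2) is

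$$\bigl(w(2-z-w)+2zw-z-w\bigr)C_{jk}=-(w-z)(w-1)C_{jk}.$$

Since $(\Sigma_0)_{jk}=i(w-z)C_{jk}$, this is also the entry on the right.

Next we show that $G_0$ and $P_0$ are positive definite. The row sums of $C$ are at most $\vartheta(d)<1$. The first matrix in the definition of $G_0$ has diagonal entries $1/(2\kappa)$. Its other entries have modulus at most $2C_{jk}/\omega_1$, because $|\omega_j-\omega_k|\ge\omega_1$ for $j\ne k$. Its off-diagonal part therefore has norm at most $2/\omega_1=\varepsilon_0/2$, and

$$G_0\succeq\Bigl(\frac1{2\kappa}-\frac{\varepsilon_0}2-\vartheta(d)-\varepsilon_0\Bigr)I\succeq\frac32\varepsilon_0I.$$

Using $C\succeq0$, $\|C\|_2<1$ and $\|T^{-1}\|_2\le1/\omega_1$, we also get

$$T^{-*}P_0T^{-1}=G_0+2C-CT^{-1}-T^{-*}C\succeq\varepsilon_0I.$$

Let $F=\sqrt\alpha\,P_0^{-1/2}$, and consider the complex problem with

$$A_c=F(H_0-i\Sigma_0)F,\qquad B_c=(\alpha FG_0F)^{1/2},$$

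where transposes are read as conjugate transposes. By (4.2), the matrix $U=F^{-1}$ solves the second equation of (2.2) for this problem. Its iteration matrix thus has the $p$ eigenvalues $\xi_j/(\xi_j-1)$, all of modulus greater than one. Moreover, $H_0^{-1}\Sigma_0$ has the single nonzero eigenvalue $\sum_j\omega_j/(2\kappa\varepsilon)=\gamma$.

Finally, obtain $A$ and $B$ from $A_c$ and $B_c$ through the map

$$Z\mapsto\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix},$$

with real and imaginary parts taken entrywise. This map preserves products and turns conjugate transposes into transposes. The image of $Z$ is unitarily similar to $\operatorname{diag}(Z,\bar Z)$, by a similarity independent of $Z$. Consequently $\operatorname{rank}(S)=2$ and $\sigma_1=\sigma_2=\gamma$. The matrix $\Gamma$ has the $p$ eigenvalues found above together with their conjugates. □

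### 4.2. The exact constant for rank two

In this subsection $\operatorname{rank}(S)=2$, so $\hat\Sigma$ has at most one positive eigenvalue. The selected unstable eigenvalues again have $\omega_j>0$. The first lemma limits the number with small $\omega_j$, and the second restricts the spacing of the rest.

**Lemma 4.1.** *If $\operatorname{rank}(S)=2$, then $\sum_{j=1}^p\arctan(\kappa_j/\omega_j)<\pi/2$.*

*Proof.* Put $W=\hat P+T^*\hat GT\succ0$ and $Z=\hat\Sigma+i(\hat GT-T^*\hat G)$. The matrix $Z$ is Hermitian, and (2.4) gives

$$W+i\hat\Sigma=Z(iT).$$

Thus $Z(iT)+(iT)^*Z=2W$. The eigenvalues $\omega_j+i\kappa_j$ of $iT$ have positive real part, so $Z\succ0$ by the Lyapunov theorem.

For $0\le t\le1$, the eigenvalues of $Z^{-1}(W+it\hat\Sigma)$ therefore lie in the open right half-plane. The sum of their principal arguments is a continuous argument of the determinant, and it vanishes at $t=0$. The same is true of $\sum_j\arctan(t\beta_j)$, where $\beta_j$ are the eigenvalues of $W^{-1}\hat\Sigma$. At $t=1$ we obtain

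$$\sum_j\arctan\frac{\kappa_j}{\omega_j}=\sum_j\arctan\beta_j.$$

At most one $\beta_j$ is positive, which proves the claim. □

**Lemma 4.2.** *If $\operatorname{rank}(S)=2$ and $\omega_1,\dots,\omega_p\ge\omega_0>0$, then the matrix (4.1) satisfies*

$$C\preceq\Bigl(1+\frac{p^2}{4\omega_0}\Bigr)I.$$

*Proof.* Let $\mathcal L(Z)=Z(I-T)+(I-T)^*Z$. By Lemma 2.1 all $\kappa_j<1$, so $\mathcal L$ is invertible and $E=\mathcal L^{-1}(\hat G)\succ0$. Subtracting from (2.4) its conjugate transpose gives

$$\hat GT^2-T^{*2}\hat G=-i\mathcal L(\hat\Sigma).$$

The map $\mathcal L$ commutes with $Z\mapsto ZT^2-T^{*2}Z$. Hence $\hat\Sigma=i(ET^2-T^{*2}E)$.

Change the basis so that $E=I$, and then unitarily so that $T$ is upper triangular with diagonal $\xi_1,\dots,\xi_p$. With $R=\frac12(T+T^*)$ we now have

$$\hat\Sigma=i(T^2-T^{*2}),\qquad2(I-R)=\hat G\succ0.$$

The diagonal entries of $I-R$ are $1-\kappa_j\le\frac12$. Therefore $|T_{jk}|=2|R_{jk}|\le1$ for $j<k$. For such indices,

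$$\hat\Sigma_{jk}=i(\xi_j+\xi_k)T_{jk}+i\sum_{j<l<k}T_{jl}T_{lk}=2(\omega_j+\omega_k)R_{jk}+e_{jk},\qquad|e_{jk}|\le p.$$

On the diagonal, $\hat\Sigma_{jj}=4\omega_jR_{jj}$.

Put $M_{jk}=\hat\Sigma_{jk}/(2\sqrt{\omega_j\omega_k})$, and let $\circ$ denote the entrywise product. Every entry of $C\circ M-R$ has modulus at most $p/(4\omega_0)$. With $\eta=p^2/(4\omega_0)$, it follows that

$$(1+\eta)I-C\circ M\succeq0,\qquad M_{jj}=2\kappa_j\ge1.\tag{4.3}$$

The matrix $M$ has a positive diagonal and at most one positive eigenvalue. Thus $M_{jk}=a_j\bar a_k(1-\langle z_j,z_k\rangle)$ for some scalars $a_j\ne0$ and vectors $z_j$ with $\|z_j\|_2<1$. By the Schur product theorem, the matrix with entries

$$\frac1{M_{jk}}=\frac1{a_j\bar a_k}\sum_{l=0}^\infty\langle z_j,z_k\rangle^l$$

is positive semidefinite. Multiplying (4.3) entrywise by it gives

$$C\preceq(1+\eta)\operatorname{diag}(1/M_{jj})\preceq(1+\eta)I.\qquad\square$$

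**Theorem 4.2.** *For each $0<d<d_*$ there is a constant $c_d'$ with the following property. If $H$ is positive definite, $\operatorname{rank}(S)=2$ and $\sigma_1\le\gamma$ with $\gamma\ge1$, then for every $B$ and every $\alpha>0$,*

$$N(\Gamma)\le\frac2d\log\gamma+c_d'.$$

*Proof.* We may assume $d\ge3.1$. Let $\phi(t)=\operatorname{sech}(t/2)$. We claim that

$$\phi(t)\ge\phi(\tau)+\phi'(\tau)(t-\tau)\qquad(t\ge0,\ \tau\ge3.1).\tag{4.4}$$

The function $\phi$ is concave on $[0,t_*]$ and convex on $[t_*,\infty)$, where $t_*=2\operatorname{arcsinh}1<1.8$. So (4.4) holds for $t\ge t_*$, and it remains to check $t=0$. The intercept $\phi(\tau)-\tau\phi'(\tau)$ decreases for $\tau\ge t_*$ and equals $0.981\ldots<\phi(0)$ at $\tau=3.1$. This proves (4.4).

Select $p$ unstable eigenvalues with $\omega_0\le\omega_1\le\dots\le\omega_p$, where $\omega_0=p^3$, and put $t_j=\log\omega_j$. Suppose that $t_p-t_1\le dp$. For $1\le l<p$ we then have

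$$\sum_{j=1}^{p-l}(t_{j+l}-t_j)\le l(t_p-t_1)\le ldp.$$

Using (4.4) with $\tau=ld$, and $\phi'(ld)<0$, we get

$$\sum_{j=1}^{p-l}\phi(t_{j+l}-t_j)\ge(p-l)\phi(ld)+l^2d\,\phi'(ld).$$

The right side is negative for $l\ge p$, so those terms may be included when we sum over $l$. Hence

$$\sum_{j,k}C_{jk}=\frac p2+\sum_{j<k}\phi(t_k-t_j)\ge p\,\vartheta(d)-c,\qquad c=\sum_{l\ge1}\bigl(l\phi(ld)+l^2d|\phi'(ld)|\bigr).$$

On the other hand, Lemma 4.2 gives $\sum_{j,k}C_{jk}\le p+\frac14$. Since $\vartheta(d)>1$, we can fix $p$, depending only on $d$, so large that these two bounds are incompatible. For this $p$, every such selection satisfies $t_p-t_1>dp$.

Now order all unstable eigenvalues with $\omega\ge\omega_0$ by increasing $\omega$. Divide them into consecutive groups of $p$, with fewer than $p$ left over. By Lemma 2.1 their values $\log\omega$ lie in $[0,\log\gamma]$, and each full group spans a length greater than $dp$. So there are at most $d^{-1}\log\gamma+p$ of them.

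By Lemma 4.1, at most $\pi/\bigl(2\arctan\frac1{2\omega_0}\bigr)$ unstable eigenvalues have $0<\omega<\omega_0$. Adding the two counts and doubling completes the proof. □

Corollary 3.1 and Theorems 4.1 and 4.2 combine into the following statement.

**Theorem 4.3.** *For even $r\ge2$, let $N_r(\gamma)$ be the maximum of $N(\Gamma)$ over all $\alpha>0$ and all real problems (1.1), of any size, with $H$ positive definite, $\operatorname{rank}(S)=r$ and $\sigma_1\le\gamma$. Then*

$$\frac1{d_*}\le\liminf_{\gamma\to\infty}\frac{N_r(\gamma)}{r\log\gamma}\le\limsup_{\gamma\to\infty}\frac{N_r(\gamma)}{r\log\gamma}\le\frac1\pi,\qquad\lim_{\gamma\to\infty}\frac{N_2(\gamma)}{2\log\gamma}=\frac1{d_*}.$$

## 5. Examples

The examples below are worked out analytically.

### 5.1. A skew-symmetric part of rank two

**Example 5.1.** In the proof of Theorem 4.1 take $e^d=36$. Then $\vartheta(d)<\frac12+2\sum_{k\ge1}6^{-k}=0.9$, so $\kappa=8/15$ and $\varepsilon_0=1/80$ are admissible. For $p\ge1$ and $\gamma=25600\cdot36^p$ we obtain a problem with $n=m=2p$ and $\operatorname{rank}(S)=2$. Its iteration matrix has order $4p$ and has the $2p$ unstable eigenvalues

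$$\lambda=1-\Bigl(\frac7{15}\pm320\cdot36^{j-1}\,i\Bigr)^{-1},\qquad j=1,\dots,p.$$

They approach $1$ geometrically, so the corresponding modes grow very slowly. The sum of their distances from the unit circle stays bounded as $p\to\infty$. This is why an estimate of that sum cannot count them.

### 5.2. Flow problems

**Example 5.2.** Examples 5.1 and 5.2 of [11] use the same matrix $A$. Let $h=1/(q+1)$, and define the $q\times q$ matrices

$$L_1=h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad S_1=(2h)^{-1}\operatorname{tridiag}(-1,0,1).$$

Then $H=\nu L$, where $\nu$ is the viscosity and $L$ consists of two diagonal blocks $I\otimes L_1+L_1\otimes I$. The matrix $S$ is built from $S_1$ in the same way.

A central difference is the mean of two one-sided differences, so $\|S_1v\|_2^2\le v^TL_1v$. Hence $\|SL^{-1/2}\|_2^2\le2$. It follows that $\sigma_k^2\le2/(\nu^2\ell_k)$, where $\ell_k$ is the $k$th smallest eigenvalue of $L$. These eigenvalues, each taken twice, are

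$$\frac4{h^2}\Bigl(\sin^2\frac{j_1\pi h}2+\sin^2\frac{j_2\pi h}2\Bigr)\ge4(j_1^2+j_2^2),\qquad1\le j_1,j_2\le q.$$

Counting lattice points in a quarter disc gives $k\le\pi\ell_k/8$, so $\sigma_k^2\le\pi/(4\nu^2k)$. Corollary 3.1 now yields

$$N(\Gamma)\le20\pi\,\nu^{-2}$$

for every mesh, every $\alpha>0$ and every $B$. This covers both the nonsingular and the singular test problem.

**Example 5.3.** Let $\Omega\subset\mathbb R^2$ be a bounded domain and let $\mathbf w$ be a bounded vector field. On any finite-dimensional subspace of $H_0^1(\Omega)^2$, let $A$ represent the Oseen form with skew-symmetrized convection,

$$\nu(\nabla\mathbf u,\nabla\mathbf v)+\tfrac12\bigl[(\mathbf w\cdot\nabla\mathbf u,\mathbf v)-(\mathbf w\cdot\nabla\mathbf v,\mathbf u)\bigr].$$

If $u$ is the coefficient vector of a complex field $\mathbf u$, then $|u^*\Sigma u|\le\|\mathbf w\|_\infty\|\nabla\mathbf u\|\,\|\mathbf u\|$.

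By the Li–Yau inequality [15], the $j$th scalar Dirichlet eigenvalue of $\Omega$ is at least $2\pi j/|\Omega|$. The $j$th eigenvalue of the vector Laplacian is therefore at least $\pi j/|\Omega|$. Restricting to fields orthogonal to its first $j-1$ eigenfunctions and applying the minimax principle gives

$$\sigma_{2j-1}^2=\sigma_{2j}^2\le\frac{|\Omega|\,\|\mathbf w\|_\infty^2}{\pi\nu^2j}.$$

By Corollary 3.1,

$$N(\Gamma)\le\frac{160}\pi\,\frac{|\Omega|\,\|\mathbf w\|_\infty^2}{\nu^2},$$

independently of the mesh, the pressure space and the shift.

The constants in these two examples are not optimized. They improve on the trivial dimension bound only on fine meshes.

## 6. Conclusion

When $H$ is positive definite, the number of unstable eigenvalues of the FSS iteration is bounded by a logarithmic sum over the singular values of $H^{-1/2}SH^{-1/2}$, uniformly in the shift and the constraints. For a strong skew-symmetric part of fixed rank, the leading constant of the worst case is determined to within one percent, and exactly for rank two. We have not decided whether $1/d_*$ is also the exact constant for ranks greater than two.
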